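\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\supp}{supp}
\newcommand{\SC}{\mathsf S_{\mathrm{CNN}}}
\newcommand{\LC}{\mathsf L_{\mathrm{CNN}}}
\newcommand{\SF}{\mathsf S_{\mathrm{FNN}}}

\title{Deep ReLU Network Approximation for the Product of All Tensor Entries: Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how many weights a ReLU network needs to approximate the product of many numbers uniformly on the unit cube. This product is the main building block in the approximation of Korobov functions by two-dimensional (2D) convolutional neural networks (CNNs) due to Fang, Shi, Xu and Zhou. For a $d\times d$ input, kernel size $2k+1$ and accuracy $\epsilon$, the least size of a CNN has order $d/k+\log(d/\epsilon)$. For feedforward networks with $D$ inputs, no weight sharing and skip connections allowed, it has order $D\log(2+1/(D\epsilon))$. The standard bound $D\log(D/\epsilon)$ is therefore not always sharp: $\mathcal O(D)$ weights already give accuracy $1/D$, and no better order of accuracy is possible at that size. The construction uses a tower of expander graphs to route the few inputs that require high precision to shared subnetworks.
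\end{abstract}

\section{Introduction}

Much of the approximation theory of deep networks rests on their ability to multiply. Polynomials, splines and sparse grid bases are built from products of univariate functions, so the cost of a product enters the complexity bounds derived from them. This paper determines that cost as a function of both the number of factors and the accuracy, for convolutional neural networks (CNNs) and for general feedforward neural networks (FNNs).

Yarotsky \cite{yarotsky} showed that $\mathcal O(\log(1/\epsilon))$ weights suffice to multiply two numbers to accuracy $\epsilon$. Schwab and Zech \cite{schwab} arranged such multipliers in a binary tree. For $D$ factors they obtained size $\mathcal O(D\log(D/\epsilon))$ and depth $\mathcal O(\log D\,\log(D/\epsilon))$, which are now the textbook bounds \cite{petersen}. DeVore, Hanin and Petrova \cite{devore} give a sequential version. Product networks underlie the approximation of Korobov functions by FNNs \cite{montanelli} and by one-dimensional CNNs \cite{mao}.

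Fang, Shi, Xu and Zhou \cite{fang} carried this method over to 2D CNNs with zero-padding. Their central construction multiplies all entries of a $d\times d$ tensor with $12$ channels and depth $\mathcal O(d+\log d\,\log(d/\epsilon))$. Because the weights are shared, this network can have far fewer parameters than inputs. It is natural to ask whether it is the smallest such network, and how much the sharing saves. The second question requires the true cost of the product without sharing, which turns out to be smaller than the textbook bound.

Our contributions are the following.
\begin{enumerate}
\item \textbf{The product by 2D CNNs.} The least size has order $d/k+\log(d/\epsilon)$. Thus the factor $\log d$ in \cite{fang} can be removed, and for fixed $k$ only a constant factor can be gained beyond that. We also determine the trade-off between depth and channels for $k\le d/\log_2d$.

\item \textbf{The product by FNNs.} The least size has order $D\log(2+1/(D\epsilon))$ for all $D\ge2$ and $0<\epsilon<1/2$. This is our main result. Two numbers need order $\log D$ weights to be multiplied to accuracy $1/D$, yet $D$ numbers need only a bounded number of weights each.

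\item \textbf{Hierarchical basis functions.} In essentially the range of accuracies used in \cite{fang}, we find the optimal CNN size for every hierarchical basis function. This replaces the factor $(2k+1)^2d^5$ in their size bound for Korobov functions by an absolute constant.
\end{enumerate}

The main difficulty is the upper bound for FNNs. Unless the product is negligible, most factors are close to $1$ and need only a few digits of precision. The remaining factors need many digits and can sit anywhere. Sorting would locate them, but a comparator network that sorts has size at least of order $D\log D$. We construct a substitute for sorting that has linear size. It is continuous, and so it works for every input, with no exceptional set.

Errors are measured in the uniform norm, and the magnitudes of the weights are unrestricted. As in \cite{yarotsky}, an FNN may connect non-adjacent layers. The linear-size construction uses this freedom, and its constants are far too large for practical use.

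Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:proofs} derives them from three propositions, and Section \ref{sec:conclu} concludes. The appendices contain basic constructions and the proofs of the propositions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $s:t$ for $\{s,\ldots,t\}$, $a\wedge b$ for $\min\{a,b\}$ and $a\vee b$ for $\max\{a,b\}$. All constants in $\mathcal O$, $\lesssim$ and $\asymp$ are absolute. Let $\sigma(s)=s\vee0$, and let $\chi(s)=\sigma(s)-\sigma(s-1)$ be the truncation of $s$ to $[0,1]$. The target function is
\[
P_D(\bm x):=\prod_{i=1}^Dx_i,\qquad \bm x\in[0,1]^D.
\]
A function $h$ \emph{$\epsilon$-approximates} $f$ if $|h-f|\le\epsilon$ on $[0,1]^D$. For CNNs we put $D=d^2$ and identify $[0,1]^{d\times d}$ with $[0,1]^D$.

\subsection{2D ReLU CNNs}
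We use the architecture of \cite{fang}. For $X\in\mathbb R^{c\times d\times d}$, extended by zero outside the spatial range $1:d$, and $K\in\mathbb R^{c'\times c\times(2k+1)\times(2k+1)}$, put
\[
[K\ast X]_{p,m,n}=\sum_{q=1}^c\sum_{s,t=-k}^k[K]_{p,q,s,t}[X]_{q,m+s,n+t},\qquad m,n\in1:d.
\]
A CNN of depth $L$ starts from the single-channel input $\bm h^0=X$ and computes
\[
\bm h^l=\sigma(K^l\ast\bm h^{l-1}+\bm b^l\bm1_{d\times d})\quad(l\in1:L),\qquad
h(X)=\beta+\sum_{q,m,n}\alpha_{q,m,n}[\bm h^L]_{q,m,n},
\]
with one bias per channel. Its width is the largest number of channels in a layer. Its size is the number of nonzero entries of the kernels, the biases, $\bm\alpha$ and $\beta$. The kernel block $S^{s,t}$ has entry $1$ at $(s,t)$ and zeros elsewhere.

Let $\SC(d,k,\epsilon)$ be the least size of a CNN that $\epsilon$-approximates $P_{d^2}$. Let $\LC(d,k,W,\epsilon)$ be the least depth of such a CNN of width at most $W$.

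\subsection{ReLU FNNs}
An FNN is a finite directed acyclic graph with input, hidden and output nodes. A hidden node applies $\sigma$ to an affine function of its predecessors. An output node returns an affine function of its predecessors. The size is the number of weights and biases, that is, the number of edges plus the number of non-input nodes. An FNN is \emph{layered} if edges join only consecutive layers.

Let $\SF(D,\epsilon)$ be the least size of an FNN that $\epsilon$-approximates $P_D$.

\subsection{Korobov Spaces}
For $2\le p\le\infty$, the space $X^{2,p}$ consists of the functions on $[0,1]^D$ that vanish on the boundary and have $\partial^{\bm\gamma}f\in L^p$ for $|\bm\gamma|_\infty\le2$. Its norm is the $\ell^p$ sum of the norms of these derivatives. The hierarchical basis functions are
\[
\phi_{\bm l,\bm i}(\bm x)=\prod_{j=1}^D\phi_{l_j,i_j}(x_j),\qquad \phi_{l,i}(x)=\sigma(1-|2^lx-i|),
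\]
where $l_j\ge1$ and $i_j\in1:(2^{l_j}-1)$ is odd. The sparse grid approximation of level $n$ is \cite{bungartz}
\[
f_n^{(1)}=\sum_{|\bm l|_1\le n+D-1}\sum_{\bm i}v_{\bm l,\bm i}\phi_{\bm l,\bm i},\qquad
v_{\bm l,\bm i}=(-1)^D2^{-|\bm l|_1-D}\int\phi_{\bm l,\bm i}\,\partial^{(2,\ldots,2)}f.
\]
It has $\theta_n=\sum_{j=0}^{n-1}2^j\binom{j+D-1}{D-1}$ terms, and $|v_{\bm l,\bm i}|\le\|f\|_{X^{2,p}}$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:cnn}
There is an absolute constant $W_0$ such that the following holds for all $d\ge2$, $k\ge1$ and $0<\epsilon<1/4$.
\begin{itemize}
\item[(a)] We have
\[
\SC(d,k,\epsilon)\asymp\frac dk+\log_2\frac d\epsilon.
\]
The upper bound is attained with width at most $W_0$ and depth $\mathcal O(d/k+\log_2(d/\epsilon))$.
\item[(b)] If $W\ge W_0$ and $k\le d/\log_2d$, then
\[
\LC(d,k,W,\epsilon)\asymp\frac dk+\frac{\log_2(1/\epsilon)}{\log_2W}.
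\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:fnn}
For all $D\ge2$ and $0<\epsilon<1/2$,
\[
\SF(D,\epsilon)\asymp D\log_2\Big(2+\frac1{D\epsilon}\Big).
\]
\end{theorem}

\begin{remark}[The gain from weight sharing]
Take $3\times3$ kernels. The ratio $\SF(d^2,\epsilon)/\SC(d,1,\epsilon)$ has order $d$ for $\epsilon\ge d^{-2}$ and order $d^2$ for $\epsilon\le2^{-d}$. No function admits a gain of larger order than $d^2$, since a CNN of size $S$ is an FNN of size $\mathcal O(d^2S)$.
\end{remark}

\begin{remark}[Signed inputs]
Theorem \ref{thm:fnn} also holds on $[-1,1]^D$. Iterating the map $(a,b)\mapsto(|a+b|-|a-b|)/2$ computes $s=\operatorname{sgn}(\prod_ix_i)\min_i|x_i|$ with $\mathcal O(D)$ weights. If $g$ is within $\epsilon$ of $\prod_i|x_i|$, then the median of $-g$, $s$ and $g$ is within $\epsilon$ of $\prod_ix_i$.
\end{remark}

The proof of the main theorem of \cite{fang} works with levels $n\ge d^2-1$. For $n\ge d^2$ we obtain the following.

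\begin{corollary}\label{cor:korobov}
Let $d\ge2$, $k\ge1$ and $n\ge d^2$.
\begin{itemize}
\item[(a)] For every $(\bm l,\bm i)$, the least size of a CNN that $2^{-n}$-approximates $\phi_{\bm l,\bm i}$ has order $n$. This order is attained with bounded width and depth $\mathcal O(n)$.
\item[(b)] If $\|f\|_{X^{2,p}}\le1$, then $f_n^{(1)}$ is $16^{-n}$-approximated by a CNN of width $\mathcal O(\theta_n)$, depth $\mathcal O(n)$ and size $\mathcal O(n\theta_n)$. Only the output coefficients depend on $f$, and they do so linearly.
\end{itemize}
\end{corollary}

We now relate these results to earlier ones and indicate which ideas are borrowed.

Fang et al.\ \cite[Proposition 1]{fang} approximate $P_{d^2}$ with error $3\cdot2^{-2n-1}(d^2-1)$ at depth $2(2n+3)\lceil\log_2d\rceil+2(d-1)$. Their network for $f_n^{(1)}$ has width $2d^2\theta_n$, depth of order $n\log d$, and size at most $24(2k+1)^2d^5n\theta_n$. Corollary \ref{cor:korobov} removes the factors depending on $d$ and $k$ from all three bounds. The error $16^{-n}$ is below their bound $2^{-2d^2-2n}n^{d^2-1}$ for $\|f-f_n^{(1)}\|_{L^p}$. We do not claim that part (b) is optimal. For fixed dimension, faster rates are known when the weights may depend discontinuously on $f$ \cite{yangfan}.

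Schwab and Zech \cite{schwab} proved $\SF(D,\epsilon)\lesssim D\log(D/\epsilon)$. By Theorem \ref{thm:fnn}, this has the right order when $\epsilon\le D^{-1-\delta}$ for a fixed $\delta>0$, and it is too large by a factor of order $\log D$ when $\epsilon\ge1/D$. We know of no earlier ReLU construction of linear size whose uniform error tends to zero. For smooth activations the problem is different, since there the size need not depend on $\epsilon$ \cite{rolnick}.

Blanchard and Bennouna \cite{blanchard} computed the product as the exponential of a sum of logarithms, in a network with two hidden layers. We use the same identity. We evaluate the two functions by the classical digit-by-digit method \cite{muller}, made uniform by the median device of Lu, Shen, Yang and Zhang \cite{lu}. The dependence of our lower bounds on $\epsilon$ comes from the standard method of counting affine pieces \cite{yarotsky,safran}, applied within distance $\mathcal O(1/D)$ of the corner $(1,\ldots,1)$ in each coordinate.

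Moving a sparse set of items through an expander by repeated peeling goes back to Pippenger \cite{pippenger}, and the estimate for one round is the one used for expander codes \cite{sipser,zemor}. Asharov, Lin and Shi \cite{asharov} combined such routing with a grouping of the items into blocks. Their Boolean compaction circuits have linear size up to a power of the iterated logarithm. Our construction has two further ingredients. Each round takes place in a quotient of the previous graph, so that the costs form a geometric series. An inclusion--exclusion identity then replaces the discrete routing decisions by continuous ones.

\section{Proofs of Main Results}\label{sec:proofs}

Both upper bounds start from $P_D(\bm x)=\exp(\sum_i\ln x_i)$. The first proposition supplies the two univariate functions. It is proved in Appendix \ref{app:logexp}.

\begin{proposition}\label{pro:logexp}
For all integers $n\ge1$ and $B\ge2$, there are layered FNNs $\Lambda_n$ and $E_n$ of width $\mathcal O(B)$ and depth $\mathcal O(1+n/\log_2B)$ such that
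\[
|\Lambda_n(x)+\ln(x\vee e^{-n})|\le2^{-n}\quad(0\le x\le1),\qquad |E_n(y)-e^{-y}|\le2^{1-n}\quad(y\ge0).
\]
Both are nonnegative on these ranges. For $B=2$ their size is $\mathcal O(n)$.
\end{proposition}

Replacing each $x_i$ by $x_i\vee e^{-n}$ changes the product by at most $e^{-n}$. Indeed, if any factor changes, both products lie in $[0,e^{-n}]$. Since $e^{-y}$ is $1$-Lipschitz on $[0,\infty)$, it follows that
\begin{equation}\label{eq:basic}
\Big|E_n\Big(\sum_{i=1}^D\Lambda_n(x_i)\Big)-P_D(\bm x)\Big|\le(D+3)2^{-n},\qquad\bm x\in[0,1]^D.
\end{equation}

The second proposition is the substitute for sorting. If nonnegative numbers have sum $T$, the $r$-th largest is at most $T/r$. Sorting would therefore split them into groups of geometrically decreasing cardinality with geometrically increasing bounds. For the purpose of evaluating a sum $\sum_i\varphi(t_i)$, such groups can be produced in linear size if signs are allowed. The proof is in Appendix \ref{app:sort}.

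\begin{proposition}\label{pro:sort}
Let $D$ be a power of $2$. There are disjoint index sets $N_0,\ldots,N_J$ with $|N_j|\le2D(3/8)^j$, fixed signs $\varsigma_\nu\in\{-1,1\}$, and an FNN of size $\mathcal O(D)$ with outputs $y_\nu$, $\nu\in\bigcup_jN_j$, with the following properties. For every input $\bm t\in[0,1]^D$, with $T=\sum_it_i$,
\begin{equation}\label{eq:range}
0\le y_\nu\le\tau_j\wedge\max_it_i\quad(\nu\in N_j),\qquad\text{where }\tau_j:=\frac{2^{33}\,8^j(1+T)}D,
\end{equation}
and every function $\varphi:[0,\max_it_i]\to\mathbb R$ with $\varphi(0)=0$ satisfies
\begin{equation}\label{eq:identity}
\sum_{i=1}^D\varphi(t_i)=\sum_{j=0}^J\sum_{\nu\in N_j}\varsigma_\nu\varphi(y_\nu).
\end{equation}
\end{proposition}

The lower bounds use the third proposition, proved in Appendix \ref{app:cells}.

\begin{proposition}\label{pro:cells}
Let $D\ge2$, and let $h$ $\epsilon$-approximate $P_D$. If $[0,1]^D$ is a union of $R$ convex sets on each of which $h$ is affine, then
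\[
\log_2R\ge\frac D6\log_2\frac1{200D\epsilon}.
\]
\end{proposition}

For an FNN with $U$ hidden nodes one can take $R\le2^U$. To see this, prescribe for each hidden node whether its argument is negative or not. By induction along the graph, the inputs with this pattern form a convex set on which every node is affine.

\begin{proof}[Proof of Theorem \ref{thm:cnn}]
\emph{Upper bounds.} Let $n=\lceil\log_2((d^2+3)/\epsilon)\rceil$. A layered FNN with one input can be applied to every pixel by a CNN whose kernel blocks are multiples of $S^{0,0}$, with one channel per node. Apply $\Lambda_n$ in this way. Add up the resulting nonnegative entries by Lemma \ref{lem:sum}, apply $E_n$, and read off the entry $(d,d)$. By \eqref{eq:basic}, the error is at most $\epsilon$.

For $B=2$ the width is bounded, and the depth and size are $\mathcal O(d/k+\log_2d+n)$. This gives (a). For (b), take $B=\lfloor W/C\rfloor$ with $C$ the constant in the width bound, and let $W_0\ge2C$. The depth is then
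\[
\mathcal O\Big(\frac dk+\log_2d+\frac{\log_2(d/\epsilon)}{\log_2W}\Big),
\]
and $\log_2d\le d/k$ by assumption.

\emph{Lower bounds.} Let $h$ be a CNN of size $S$, depth $L$ and width at most $W$ that $\epsilon$-approximates $P_{d^2}$.

Suppose that $2kL<d-1$. Then no entry of $\bm h^L$ depends on both $a=[X]_{1,1}$ and $b=[X]_{d,d}$. Setting all other pixels to $1$ gives $h=h_1(a)+h_2(b)$. The alternating sum over $(a,b)\in\{0,1\}^2$ is $0$ for $h$ and $1$ for $ab$. Hence $4\epsilon\ge1$, a contradiction. Thus
\begin{equation}\label{eq:low1}
L\ge\frac{d-1}{2k}\ge\frac d{4k}.
\end{equation}

Next, $h$ depends on every pixel, because changing one entry of $\bm1_{d\times d}$ to $0$ changes the product by $1>2\epsilon$. A pixel can influence $h$ only through a chain consisting of one nonzero kernel entry in each layer and one nonzero entry of $\bm\alpha$. The chain determines the pixel, and it is a subset of the $S$ nonzero parameters. Therefore
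\begin{equation}\label{eq:low2}
S\ge L,\qquad 2^S\ge d^2.
\end{equation}

A channel with zero bias and zero incoming kernel entries vanishes identically. At most $S$ other channels exist, so $h$ is an FNN with at most $Sd^2$ hidden nodes. Proposition \ref{pro:cells} gives
\begin{equation}\label{eq:low3}
\log_2(1/\epsilon)\le6S+\log_2(200d^2).
\end{equation}
The estimates \eqref{eq:low1}--\eqref{eq:low3} prove the lower bound in (a).

For (b), note that each layer cuts each convex piece of the preceding layers by at most $WD$ hyperplanes. This produces at most $\sum_{i\le D}\binom{WD}i\le(eW)^D$ closed convex pieces. So we may take $R\le(eW)^{DL}$ in Proposition \ref{pro:cells}, and
\[
\log_2(1/\epsilon)\le6L\log_2(eW)+\log_2(200d^2).
\]
Since $\log_2d\le d/k\le4L$, the right-hand side is $\mathcal O(L\log_2W)$. Together with \eqref{eq:low1}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fnn}]
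\emph{Lower bound.} An $\epsilon$-approximant depends on every input, so its size is at least $D$. By Proposition \ref{pro:cells}, it has at least $\frac D6\log_2\frac1{200D\epsilon}$ hidden nodes. The larger of these two bounds has the required order.

\emph{Reduction of the upper bound.} By adding inputs fixed at $1$, we may assume that $D$ is a power of $2$. We use Proposition \ref{pro:logexp} with $B=2$. By \eqref{eq:basic}, size $\mathcal O(D\log_2(D/\epsilon))$ always suffices. This is the required order if $D$ is bounded. It is also the required order if $\epsilon\le D^{-3/2}$, since then $D/\epsilon\le(D\epsilon)^{-5}$. So assume that $\epsilon>D^{-3/2}$ and that $D$ exceeds a sufficiently large absolute constant.

Put $n=4\log_2D$ and $\psi(t)=-\ln(1-t)$, and define
\[
t_i=1-(x_i\vee e^{-n}),\qquad T=\sum_it_i,\qquad Y=\sum_i\psi(t_i).
\]
Then $Y\ge T$ and $|P_D(\bm x)-e^{-Y}|\le e^{-n}$. Apply the network of Proposition \ref{pro:sort} to $\bm t$. By \eqref{eq:identity},
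\[
Y=\sum_j\sum_{\nu\in N_j}\varsigma_\nu\psi(y_\nu).
\]

\emph{The network.} Call $j$ \emph{low} if $8^j\le D^{1/8}$, and \emph{high} otherwise. Let $m\ge1$ be an integer to be chosen. Let $Q_r$ and $\mult$ be the networks of Lemma \ref{lem:square}, so that $\tau Q_r(y,\tau)$ approximates $y^2$. Define
\begin{align*}
\Sigma&=\sum_{j\text{ low}}\frac{2^{32}\,8^j}D\sum_{\nu\in N_j}\varsigma_\nu Q_{m+3j}(y_\nu,\tau_j),\\
\widetilde Y&=\sum_{j\text{ low}}\sum_{\nu\in N_j}\varsigma_\nu y_\nu+\mult(1+T,\Sigma)+\sum_{j\text{ high}}\sum_{\nu\in N_j}\varsigma_\nu\Lambda_n(1-y_\nu),\\
h(\bm x)&=E_n(\widetilde Y\vee T).
\end{align*}
The coefficients in $\Sigma$ are chosen so that
\[
(1+T)\Sigma=\frac12\sum_{j\text{ low}}\sum_{\nu\in N_j}\varsigma_\nu\tau_jQ_{m+3j}(y_\nu,\tau_j).
\]
A high $j$ satisfies $2^j>D^{1/24}$, so the high sets $N_j$ contain at most $4D^{23/24}$ indices in total. The size of $h$ is therefore at most a constant times
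\begin{equation}\label{eq:size}
D+\sum_{j\ge0}D(3/8)^j(m+3j)+nD^{23/24}+n\lesssim Dm.
\end{equation}

\emph{The error.} Suppose first that $T\le n$. For low $j$ we have
\[
\tau_j\le2^{33}(1+n)D^{-7/8}\le\tfrac12.
\]
In particular $2^{32}8^j/D\le1/4$ and $0\le Q_{m+3j}(y_\nu,\tau_j)\le1/2$. Hence $|\Sigma|\le D$, and also $1+T\le D$. Four terms contribute to $|\widetilde Y-Y|$.
\begin{enumerate}
\item For $0\le y\le1/2$ we have $|\psi(y)-y-y^2/2|\le y^3$. Summing over the $\mathcal O(D)$ low indices gives $\mathcal O(n^3D^{-13/8})$.
\item By Lemma \ref{lem:square}, the approximation of the squares contributes at most
\[
\sum_{j\ge0}2D(3/8)^j\tau_j^2\,4^{-m-3j}\lesssim(1+T)^2\,\frac{4^{-m}}D.
\]
\item The network $\mult$ contributes at most $D^{-2}$.
\item By \eqref{eq:range}, $1-y_\nu\ge e^{-n}$. So each high index contributes at most $2^{-n}=D^{-4}$, and together they contribute $\mathcal O(D^{-3})$.
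\end{enumerate}
Since $Y\ge T$, we have $|e^{-(\widetilde Y\vee T)}-e^{-Y}|\le e^{-T}|\widetilde Y-Y|$. Moreover $(1+T)^2e^{-T}\le2$.

If instead $T>n$, then $e^{-(\widetilde Y\vee T)}$ and $e^{-Y}$ both lie in $[0,e^{-n}]$, whatever the value of $\widetilde Y$.

Adding the errors of $E_n$ and of the initial truncation, we obtain in both cases
\[
|h(\bm x)-P_D(\bm x)|\le C_1\frac{4^{-m}}D+C_1n^3D^{-13/8}
\]
with an absolute constant $C_1$. For large $D$ the last term is at most $D^{-3/2}/2<\epsilon/2$. Let $m$ be the least positive integer with $4^m\ge2C_1/(D\epsilon)$. Then the error is at most $\epsilon$, and $m\lesssim\log_2(2+1/(D\epsilon))$. The theorem follows from \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:korobov}]
(a) Keep $X$ in one channel. A bias produces $\bm1_{d\times d}$ in a second channel, and
\[
M=\sigma\big((S^{0,0}-S^{0,-1}-S^{-1,0})\ast\bm1_{d\times d}\big)
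\]
is the indicator of the pixel $(1,1)$. Move this indicator by unit shifts along a path that visits every pixel once. When it is at pixel $j$, add the entrywise minimum $M\wedge\phi_{l_j,i_j}(X)$ to a third channel, which starts at zero. Each step takes boundedly many layers, channels and weights.

After $d^2\le n$ steps, the third channel holds $\phi_{l_j,i_j}(x_j)$ at each pixel $j$. Theorem \ref{thm:cnn}(a) with $\epsilon=2^{-n}$ completes the construction.

Conversely, substituting $x_j=2^{-l_j}(i_j-1+u_j)$ with $\bm u\in[0,1]^D$ turns $\phi_{\bm l,\bm i}$ into $P_D(\bm u)$ and adds no hidden nodes. Hence \eqref{eq:low3} applies and gives $6S\ge n-\log_2(200n)$. Since also $S\ge1$, we get $S\gtrsim n$.

(b) We have $\theta_n\le2^n2^{n+D}\le8^n$ and $|v_{\bm l,\bm i}|\le1$. Run the networks of (a), with $7n$ in place of $n$, in parallel channels. Use the $v_{\bm l,\bm i}$ as output coefficients. The error is at most $8^n2^{-7n}=16^{-n}$.
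\end{proof}

\section{Conclusion}\label{sec:conclu}

We have found the optimal order of the size of ReLU networks for the product, with and without convolutional weight sharing, uniformly in the dimension and the accuracy. For 2D CNNs, the cost of collecting the pixels and the cost of precision add rather than multiply. For FNNs, precision down to $\epsilon=1/D$ costs only a constant factor, and each further binary digit costs order $D$ weights.

One natural case remains open. The network in \eqref{eq:basic} is layered and has depth $\mathcal O(\log(D/\epsilon))$, so Theorem \ref{thm:fnn} holds for layered FNNs when $\epsilon\le D^{-3/2}$. The network of Proposition \ref{pro:sort}, however, lets its data wait while the routes are computed, and copying the data through these layers would destroy the linear bound. We do not know whether layered FNNs of size $\mathcal O(D)$ can reach accuracy $1/D$.

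\begin{thebibliography}{99}

\bibitem{asharov} G. Asharov, W.-K. Lin, and E. Shi. Sorting short keys in circuits of size $o(n\log n)$. \emph{SIAM J. Comput.}, 51, 2022.

\bibitem{bilu} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26:495--519, 2006.

\bibitem{blanchard} M. Blanchard and M. A. Bennouna. Shallow and deep networks are near-optimal approximators of Korobov functions. In \emph{ICLR}, 2022.

\bibitem{bungartz} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numer.}, 13:147--269, 2004.

\bibitem{devore} R. DeVore, B. Hanin, and G. Petrova. Neural network approximation. \emph{Acta Numer.}, 30:327--444, 2021.

\bibitem{fang} Q. Fang, L. Shi, M. Xu, and D.-X. Zhou. Two-dimensional deep ReLU CNN approximation for Korobov functions: A constructive approach. arXiv preprint, 2025.

\bibitem{lu} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.

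\bibitem{mao} T. Mao and D.-X. Zhou. Approximation of functions from Korobov spaces by deep convolutional neural networks. \emph{Adv. Comput. Math.}, 48, 2022.

\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

\bibitem{montanelli} H. Montanelli and Q. Du. New error bounds for deep ReLU networks using sparse grids. \emph{SIAM J. Math. Data Sci.}, 1:78--92, 2019.

\bibitem{muller} J.-M. Muller. \emph{Elementary Functions: Algorithms and Implementation}. Birkh\"auser, third edition, 2016.

\bibitem{petersen} P. Petersen and J. Zech. Mathematical theory of deep learning. arXiv:2407.18384, 2024.

\bibitem{pippenger} N. Pippenger. Self-routing superconcentrators. \emph{J. Comput. System Sci.}, 52:53--60, 1996.

\bibitem{rolnick} D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. In \emph{ICLR}, 2018.

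\bibitem{safran} I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{ICML}, 2017.

\bibitem{schwab} C. Schwab and J. Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. \emph{Anal. Appl.}, 17:19--55, 2019.

\bibitem{sipser} M. Sipser and D. A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42:1710--1722, 1996.

\bibitem{yangfan} Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

\bibitem{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{zemor} G. Z\'emor. On expander codes. \emph{IEEE Trans. Inform. Theory}, 47:835--837, 2001.

\end{thebibliography}

\appendix

\section{Basic Network Constructions}\label{app:basic}

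The identity $a=\sigma(a)-\sigma(-a)$ stores a real number in two hidden nodes, after which it can be reused freely. Since $a\vee b=a+\sigma(b-a)$, the operations $\vee$, $\wedge$, $|\cdot|$, $\chi$ and the median of three numbers have bounded size and depth. So does sorting a bounded number of values. An affine combination costs a constant times its number of terms. We use these facts without comment.

\begin{lemma}[Squaring at a variable scale]\label{lem:square}
For every $r\ge1$ there is an FNN $Q_r$ of size $\mathcal O(r)$ such that, for $\tau>0$ and $0\le y\le\tau$,
\[
0\le Q_r(y,\tau)\le\tau,\qquad 0\le\tau Q_r(y,\tau)-y^2\le\tau^24^{-r}.
\]
For $D\ge2$ there is an FNN $\mult$ of size $\mathcal O(\log_2D)$ with $|\mult(a,b)-ab|\le D^{-2}$ on $[-D,D]^2$.
\end{lemma}

\begin{proof}
Put
\[
g_0=y,\qquad g_i=2g_{i-1}-4\sigma(g_{i-1}-\tau/2),\qquad Q_r=y-\sum_{i=1}^r4^{-i}g_i.
\]
For $\tau=1$ this is the piecewise linear interpolant $\sq_r$ of $y^2$ at the multiples of $2^{-r}$ \cite[proof of Proposition 2]{yarotsky}. Thus $0\le\sq_r\le1$ and $0\le\sq_r(y)-y^2\le4^{-r-1}$. By homogeneity, $Q_r(y,\tau)=\tau\sq_r(y/\tau)$, which proves the first claim. For the second, take $r=\lceil2\log_2D\rceil$ and
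\[
\mult(a,b)=D^2\Big[\sq_r\Big(\frac{|a+b|}{2D}\Big)-\sq_r\Big(\frac{|a-b|}{2D}\Big)\Big].\qedhere
\]
\end{proof}

\begin{lemma}[Summing the pixels]\label{lem:sum}
There are $\mathcal O(d/k+\log_2d)$ convolutional layers, each with at most two channels and two nonzero parameters, that map every nonnegative $d\times d$ matrix to a nonnegative matrix whose entry $(d,d)$ is the sum of all input entries.
\end{lemma}

\begin{proof}
Let $Z$ be convolution with $S^{0,-1}$. For $s\le k$, the power $Z^s$ is convolution with $S^{0,-s}$. To apply $I+Z^{2^i}$, keep the matrix in one channel, shift a copy in $\lceil2^i/k\rceil$ layers, and add the two channels. All entries stay nonnegative, so $\sigma$ has no effect.

With $p=\lceil\log_2d\rceil$, the operator $\prod_{i=0}^{p-1}(I+Z^{2^i})=\sum_{s=0}^{2^p-1}Z^s$ puts the row sums in the last column. It takes at most $2d/k+2p$ layers. Now repeat with $S^{-1,0}$ in place of $S^{0,-1}$.
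\end{proof}

\section{Proof of Proposition \ref{pro:logexp}}\label{app:logexp}

Let $J=\lceil(n+1)/\log_2B\rceil$ and $\eta=B^{-J}$. Then $B^J>n+1$ and $\eta\le2^{-n}$. Call $y\in[0,n+1]$ \emph{safe} if its distance to $\eta\mathbb Z$ is at least $\eta/6$. We first compute, for safe $y$, the pair
\begin{equation}\label{eq:pair}
r=\eta\lfloor y/\eta\rfloor,\qquad u=e^{-r}.
\end{equation}
The input may be either $y$ or $x=e^{-y}$.

Start from $(r,u)=(0,1)$ and let $\delta$ run through $B^{J-1},B^{J-2},\ldots,B^{-J}$. Put $M=12e^{n+1}/\eta$. In each step compute, for $\nu\in1:(B-1)$,
\[
b_\nu=\chi\big(M(y-r-\nu\delta)\big)\qquad\text{or}\qquad b_\nu=\chi\big(M(e^{-\nu\delta}u-x)\big),
\]
according to the input. Then update
\[
r\leftarrow r+\delta\sum_\nu b_\nu,\qquad
u\leftarrow u-\sum_\nu\big(e^{-(\nu-1)\delta}-e^{-\nu\delta}\big)\sigma(u+b_\nu-1).
\]

We claim that $r=\delta\lfloor y/\delta\rfloor$ and $u=e^{-r}$ after the step. Assume that this holds with $B\delta$ in place of $\delta$ before the step, as it does initially. Since $r+\nu\delta\in\eta\mathbb Z$ and $y$ is safe,
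\[
|y-r-\nu\delta|\ge\frac\eta6\ge\frac1M,\qquad |e^{-r-\nu\delta}-e^{-y}|\ge e^{-y}(1-e^{-\eta/6})\ge\frac1M.
\]
So both formulas give $b_\nu=1$ if $r+\nu\delta\le y$, and $b_\nu=0$ otherwise. As $0\le u\le1$, we have $\sigma(u+b_\nu-1)=b_\nu u$. The sum in the update of $u$ then telescopes, and the claim follows. Thus $2J$ steps compute \eqref{eq:pair}. Each step takes a bounded number of layers of width $\mathcal O(B)$.

Now let $y\in[0,n]$ be arbitrary. Run three copies on $y+i\eta/3$, or on $e^{-i\eta/3}x$, for $i=0,1,2$. Modulo $\eta$, the three numbers $y+i\eta/3$ are at mutual distance $\eta/3$, so at least two of them are safe. A safe copy returns nonnegative $r$ and $u$ with $|r-y|\le\eta$ and $|u-e^{-y}|\le\eta$. The median of three numbers lies between any two of them. Hence the medians of the three values of $r$ and of $u$ have the same properties.

Let $\Lambda_n(x)$ be the median of the values of $r$ for the input $x\vee e^{-n}$. Let $E_n(y)$ be the median of the values of $u$ for the input $y\wedge n$. The latter truncation adds at most $e^{-n}\le2^{-n}$ to the error. \qed

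\section{Proof of Proposition \ref{pro:sort}}\label{app:sort}

A graph $G'$ is a \emph{$2$-lift} of $G$ if there is a graph homomorphism $\pi:G'\to G$ that is two-to-one on vertices and on edges, and that maps the edges at each vertex $v$ bijectively onto the edges at $\pi v$. We use the following theorem of Marcus, Spielman and Srivastava \cite[Section 5]{mss}, which builds on work of Bilu and Linial \cite{bilu}.
\begin{quote}
For every $\Delta\ge3$ there are $\Delta$-regular bipartite graphs $G_0=K_{\Delta,\Delta},G_1,G_2,\ldots$, each a $2$-lift of its predecessor, whose biadjacency matrices have second singular value at most $2\sqrt{\Delta-1}$.
\end{quote}
Fix
\[
\Delta=2^{16},\qquad\kappa=2^{11},\qquad\rho=2^{-33}.
\]
The edge set $\mathcal E_i$ of $G_i$ has $2^{32+i}$ elements, and each side of $G_i$ has $|\mathcal E_i|/\Delta$ vertices.

\begin{lemma}\label{lem:expand}
Let $F\subset\mathcal E_i$ with $|F|\le\rho|\mathcal E_i|$. Call a vertex crowded if it meets at least $\kappa$ edges of $F$. Then at most $|F|/2$ edges of $G_i$ have two crowded endpoints.
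\end{lemma}

\begin{proof}
The sets $A$ and $A'$ of crowded vertices on the two sides have at most $|F|/\kappa$ elements each. Split their indicator vectors into constant parts and parts of mean zero. The singular value bound shows that the number of edges between $A$ and $A'$ is at most
\[
\frac{\Delta^2|A||A'|}{|\mathcal E_i|}+2\sqrt{\Delta|A||A'|}
\le\Big(\frac{\rho\Delta^2}{\kappa^2}+\frac{2\sqrt\Delta}\kappa\Big)|F|
=\Big(2^{-23}+\frac14\Big)|F|.\qedhere
\]
\end{proof}

The next lemma assigns each fully marked edge to at least one of its endpoints, so that no vertex receives many edges. The assignment depends continuously on the marks.

\begin{lemma}[Continuous routing]\label{lem:route}
For every $I\ge0$ there is an FNN of size $\mathcal O(|\mathcal E_I|)$ that maps $a\in[0,1]^{\mathcal E_I}$ to numbers $c(e,v)\in[0,1]$, indexed by the edges $e$ and their endpoints $v$, such that the following holds whenever $|\supp a|\le\rho|\mathcal E_I|$.
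\begin{itemize}
\item[(a)] If $e=uv$ and $a(e)=1$, then $c(e,u)\vee c(e,v)=1$.
\item[(b)] At each vertex $v$, at most $\Delta/8$ of the numbers $c(e,v)$ are nonzero.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Downward pass.} Put $a_I=a$. For $i=I,\ldots,1$, define the load of a vertex $v$ of $G_i$ by $\lambda_i(v)=\sum_{e\ni v}a_i(e)$. For $e'\in\mathcal E_{i-1}$ put
\[
a_{i-1}(e')=\max_{e=uv:\ \pi e=e'}\ \chi\big((\lambda_i(u)\wedge\lambda_i(v))-\kappa+1\big).
\]
If $a_{i-1}(e')>0$, then both endpoints of some preimage of $e'$ have load greater than $\kappa-1$. Both are then crowded for $F=\supp a_i$. By Lemma \ref{lem:expand} and induction,
\[
|\supp a_{i-1}|\le\tfrac12|\supp a_i|\le\rho|\mathcal E_{i-1}|.
\]
Since $\rho|\mathcal E_0|=1/2$, we conclude that $a_0=0$.

\emph{Upward pass.} Put $b_0=0$. For $i=1,\ldots,I$, an edge $e\in\mathcal E_i$ and an endpoint $v$ of $e$, define
\[
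b_i(e,v)=a_i(e)\wedge\Big(\chi\big(\kappa+1-\lambda_i(v)\big)\vee b_{i-1}(\pi e,\pi v)\Big).
\]
We show by induction on $i$ that
\begin{align}
&b_i(e,u)\vee b_i(e,v)=1\quad\text{whenever }e=uv\text{ and }a_i(e)=1,\label{eq:cover}\\
&\sum_{e\ni v}b_i(e,v)\le\kappa+1\quad\text{for every vertex }v.\label{eq:load}
\end{align}
Both statements hold for $i=0$, because $a_0=0$ and $b_0=0$.

To prove \eqref{eq:cover}, let $a_i(e)=1$. If an endpoint has load at most $\kappa$, then $b_i=1$ at that endpoint. Otherwise $a_{i-1}(\pi e)=1$. By induction, $b_{i-1}=1$ at an endpoint of $\pi e$, and so $b_i=1$ at the corresponding endpoint of $e$.

To prove \eqref{eq:load}, suppose first that $\lambda_i(v)\le\kappa+1$. Then the bound follows from $b_i(e,v)\le a_i(e)$. If $\lambda_i(v)>\kappa+1$, then $b_i(e,v)\le b_{i-1}(\pi e,\pi v)$ for all edges $e$ at $v$. These edges correspond bijectively to the edges at $\pi v$, so the induction hypothesis applies.

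Now set $c(e,v)=\sigma(2b_I(e,v)-1)$. Property (a) follows from \eqref{eq:cover}. By \eqref{eq:load}, at most $2(\kappa+1)\le\Delta/8$ edges at $v$ have $b_I(e,v)>1/2$, which gives (b). The two passes use $\mathcal O(|\mathcal E_i|)$ weights on level $i$, and $\sum_{i\le I}|\mathcal E_i|\le2|\mathcal E_I|$.
\end{proof}

An edge may be assigned fully to one endpoint and partly to the other. The third list in the next lemma cancels the extra copy exactly.

\begin{lemma}[Signed compaction]\label{lem:compact}
Let $n\ge2^{32}$ be a power of $2$. There is an FNN of size $\mathcal O(n)$ that maps $a,z\in[0,1]^n$ to three lists $w^1,w^2,w^3\in[0,1]^{n/8}$ with the following property. Suppose that $|\supp a|\le\rho n$ and that $a=1$ on $\supp z$. Then $\|w^q\|_1\le\|z\|_1$ and $\|w^q\|_\infty\le\|z\|_\infty$ for $q\in1:3$, and every function $\varphi$ with $\varphi(0)=0$ satisfies
\[
\sum_{e=1}^n\varphi(z_e)=\sum_{s=1}^{n/8}\big(\varphi(w^1_s)+\varphi(w^2_s)-\varphi(w^3_s)\big).
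\]
\end{lemma}

\begin{proof}
Identify $1:n$ with $\mathcal E_I$, where $n=2^{32+I}$, and apply Lemma \ref{lem:route}. For an edge $e$ with left endpoint $u$ and right endpoint $v$, put
\[
z^1_e=z_e\wedge c(e,u),\qquad z^2_e=z_e\wedge c(e,v),\qquad z^3_e=z^1_e\wedge z^2_e.
\]
We have $z^1_e\vee z^2_e=z_e$. This is clear if $z_e=0$, and follows from Lemma \ref{lem:route}(a) otherwise. Thus $(z^1_e,z^2_e)$ is a permutation of $(z_e,z^3_e)$, and
\[
\varphi(z_e)=\varphi(z^1_e)+\varphi(z^2_e)-\varphi(z^3_e).
\]

At each left vertex, sort the $\Delta$ incident values of $z^1$ and keep the $\Delta/8$ largest. The retained values form $w^1$, which has length $(n/\Delta)(\Delta/8)=n/8$. Form $w^3$ from $z^3$ in the same way, and form $w^2$ from $z^2$ at the right vertices. By Lemma \ref{lem:route}(b), only zeros are discarded. This proves the identity, and the norm bounds follow from $0\le z^q\le z$. Since $\Delta$ is a constant, the sorting takes $\mathcal O(n)$ weights.
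\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:sort}]
The network first computes $T$ and then works in stages $j=0,1,\ldots$. At the start of stage $j$ it holds $3^j$ lists of length $n_j=D/8^j$, each carrying a fixed sign. Every list has entries in $[0,\max_it_i]$ and sum at most $T$. Stage $0$ starts from the single list $\bm t$ with sign $+1$. We maintain the property that the signed sum of $\varphi$ over the current lists and the outputs produced so far equals $\sum_i\varphi(t_i)$.

Suppose that $n_j\ge2^{32}$, and let $w$ be a current list with sign $\varsigma$. Define
\[
a(e)=\chi(n_jw_e-T/\rho),\qquad z_e=w_e\wedge\sigma(n_jw_e-T/\rho-1).
\]
At most $\rho n_j$ entries of $w$ exceed $T/(\rho n_j)$, so $|\supp a|\le\rho n_j$. Also $a=1$ on $\supp z$, and $0\le z\le w$.

Note that $\tau_j=(1+T)/(\rho n_j)$. If $w_e\ge\tau_j$, then $n_jw_e-T/\rho-1\ge1$, and so $z_e=w_e$. If $w_e<\tau_j$, then also $z_e<\tau_j$. In both cases
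\[
\varphi(w_e)=\varphi(w_e\wedge\tau_j)-\varphi(z_e\wedge\tau_j)+\varphi(z_e).
\]
Output the numbers $w_e\wedge\tau_j$ with sign $\varsigma$ and the numbers $z_e\wedge\tau_j$ with sign $-\varsigma$. Apply Lemma \ref{lem:compact} to $(a,z)$, and pass its three lists to stage $j+1$ with signs $\varsigma,\varsigma,-\varsigma$. The signed sum of $\varphi$ and the bounds on the lists are preserved.

At the first stage $J$ with $n_J<2^{32}$, output all entries of the current lists with their signs. These entries are at most $1\le\tau_J$.

Let $N_j$ index the outputs of stage $j$. Then $|N_j|\le2\cdot3^jn_j=2D(3/8)^j$, and \eqref{eq:range} and \eqref{eq:identity} hold. The total size is $\mathcal O(D+\sum_j3^jn_j)=\mathcal O(D)$.
\end{proof}

\section{Proof of Proposition \ref{pro:cells}}\label{app:cells}

We may assume that $200D\epsilon<1$. Let $r=\lfloor D/2\rfloor$, so that $D/3\le r\le D/2$. For $\bm s\in[0,1]^r$ define $\bm x(\bm s)\in[0,1]^D$ by
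\[
x_{2i-1}=e^{-s_i/r},\qquad x_{2i}=e^{-(1-s_i)/r}\qquad(i\in1:r),
\]
with $x_D=1$ if $D$ is odd. Then $P_D(\bm x(\bm s))=e^{-1}$ for every $\bm s$. At the midpoint of two such points,
\[
P_D\Big(\frac{\bm x(\bm s)+\bm x(\bm s')}2\Big)
=e^{-1}\prod_{i=1}^r\cosh^2\Big(\frac{s_i-s_i'}{2r}\Big)
\ge e^{-1}\Big(1+\frac{\|\bm s-\bm s'\|_2^2}{4r^2}\Big).
\]

Suppose that $\bm x(\bm s)$ and $\bm x(\bm s')$ lie in a convex set on which $h$ is affine. Then $h\le e^{-1}+\epsilon$ at their midpoint, so $P_D\le e^{-1}+2\epsilon$ there. Hence $\|\bm s-\bm s'\|_2^2\le8e\epsilon r^2$.

The cube $[0,1]^r$ is therefore covered by $R$ Euclidean balls of radius $r\sqrt{8e\epsilon}$. A ball of radius $\varrho$ in $\mathbb R^r$ has volume at most $(2\pi e\varrho^2/r)^{r/2}$. Consequently
\[
1\le R\,(16\pi e^2r\epsilon)^{r/2}\le R\,(200D\epsilon)^{D/6}.
\]
Taking logarithms proves the proposition. \qed

\end{document}
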